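# The Value of the Fringe in Core-Fringe Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many network datasets record every link of $n$ core nodes, and so also expose a large fringe of outside nodes. Benson and Kleinberg found that this fringe can help or harm standard heuristics for predicting links in the core, and asked how it should be used.

We answer this question for balanced stochastic block models. We determine, up to logarithmic factors, the smallest worst-case error of any link predictor, for every fringe size and for up to order $n/\log n$ blocks. The answer is a staircase with three plateaus and two descents. Common neighbors of pairs drive the first descent. Even exact pair and triple statistics cannot produce the second, but common neighbors of quadruples do. Its proof rests on a rigidity property of symmetric matrix square roots. One predictor attains the whole curve without being told how much of an ordered fringe to trust.

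## 1 Introduction

Whoever measures a network has to stop somewhere. A company records the email of its employees, and a carrier records the calls of its subscribers. Such records cover a *core* completely. They also mention a *fringe* of outsiders, who are seen only through their links to the core.

Benson and Kleinberg [3] studied what this fringe does for predicting links inside the core. With the common neighbors and Jaccard scores, the best amount of fringe could be none, some or all of it. They reproduced this variety in random graph models, using the signal-to-noise ratio of the common neighbors score. Their results concern fixed heuristics. This leaves open how much information the fringe holds, and how to extract it.

**The present work: Optimal use of the fringe.** We draw the core and the fringe from one population with $k$ latent blocks and edge probabilities at most $\rho$. The blocks need not be assortative or well separated. We then ask for the best worst-case squared error on core pairs, when there are $n$ core nodes and $N$ nodes in all.

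**How much is the fringe worth?** For $k\le\sqrt n$ and $\rho n\ge1$, the answer is as follows, up to logarithmic factors.

| Number of nodes $N$ | Optimal error | Behavior |
|---|---|---|
| $n$ to $kn$ | $\rho/n$ | no gain |
| $kn$ to $n^3/k^3$ | $\rho\sqrt{k/(nN)}$ | first descent |
| $n^3/k^3$ to $n^4/k^5$ | $\rho k^2/n^2$ | temporary saturation |
| $n^4/k^5$ to $n^4/k$ | $(\rho/n)(k^3/N)^{1/4}$ | second descent |
| beyond $n^4/k$ | $\rho k/n^2$ | final saturation |

Two behaviors seen in [3], saturation and the need for enough fringe, thus occur even for the best predictor. Moreover, saturation can end as more fringe arrives. Harm from a misleading fringe, in contrast, can be limited to logarithmic factors in the worst-case error.

The shape has the following explanation. Common neighbors of pairs estimate the *square* of the matrix of edge probabilities. This tells us which core nodes are alike, but it can leave a family of square roots with order $k^2$ parameters. We show that common neighbors of quadruples always reduce this ambiguity to about $k$ bits. Those last bits can be invisible to the fringe, and must then come from links within the core.

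## 2 Model and main result

**Evaluating link prediction.** There are $n$ core nodes and $m$ fringe nodes, and $N=n+m$. Each node $v$ has an independent label $z_v\in[k]$ with law $\pi$, where $\min_a\pi_a\ge 1/(2k)$. Given the labels, nodes $u,v$ are linked independently with probability $P_{uv}=\rho B_{z_uz_v}$, where $B\in[0,1]^{k\times k}$ is symmetric.

A predictor knows $k$ and $\rho$ and sees every link with an end in the core. The optimal risk is
$$R^*=\inf_{\hat P}\ \sup_{\pi,B}\ \mathbb E\,\frac1{n^2}\sum_{u\ne v\text{ in the core}}(\hat P_{uv}-P_{uv})^2 .$$
This is the excess squared error, over an oracle that knows $P$, in forecasting a fresh draw of the core links. Define
$$\Delta(N)=\frac kn+\frac{k^2}N+\min\left\{1,\ \sqrt{\frac{kn}N}+\frac{k^2}n,\ \sqrt{\frac{kn}N}+\Big(\frac{k^3}N\Big)^{1/4}\right\}.$$

**Theorem 1 (The value of the fringe).** *There is an absolute constant $C$ such that, whenever $2\le k\le n/(100\log n)$, $k^2/n^2\le\rho\le1$ and $m\ge0$,*
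$$\frac{1}{C\log k}\ \le\ \frac{R^*}{\min\{\rho^2,\ \rho\,\Delta(N)/n\}}\ \le\ C(\log n)^C .$$

The conditions give each block logarithmically many core nodes, and allow each pair of blocks a constant expected number of core links. For bounded $k$, the rate is the smaller of $\rho^2$ and $\rho/\sqrt{nN}+\rho/n^2$. A large fringe therefore permits accurate estimates even when most core nodes have no core neighbor.

**Notation.** Put $\ell=\log n$. The letters $c$ and $C$ denote small and large absolute constants. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$ also hides powers of $\ell$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The symbol $\mathbb E_a$ averages over $a\sim\pi$.

Let $n_a$ be the number of core nodes with label $a$. Call the core labeling $z$ *regular* if $n\pi_a/2\le n_a\le2n\pi_a$ for all $a$. By Chernoff's bound, this fails with probability at most $n^{-5}$.

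## 3 Lower bound analysis

All our hard instances have uniform $\pi$ and the following form. For some $d\le k/2$, name $2d$ *active* blocks by pairs $(i,\sigma)\in[d]\times\{\pm1\}$, and call the others *neutral*. Given a symmetric $M\in[-\frac14,\frac14]^{d\times d}$, set
$$B_{(i,\sigma),(j,\sigma')}=\tfrac12+\sigma\sigma'M_{ij},$$
and let all other entries of $B$ be $\frac12$. Edge probabilities then lie in $[\rho/4,3\rho/4]$. For Bernoulli laws with means $p,q$ in this range,
$$\mathrm{KL}\le\chi^2\le16(p-q)^2/\rho.\tag{1}$$

We first show that a small fringe says little about the label of a core node.

**Lemma 2 (Uncertain labels).** $R^*\gtrsim(\rho/n)\min\{\rho n,\,1,\,\sqrt{kn/N}\}$.

*Proof.* Let $t$ be $c$ times this minimum, and let $\varepsilon^2=t/(\rho n)$. Let $d$ be the largest power of two with $2d\le k$, and let $M$ be $\varepsilon$ times a symmetric Hadamard matrix.

Fix core nodes $u\neq v$ and condition on both being active, which has probability at least $1/4$. Reveal all core labels except the sign of $u$. The index $i$ of $u$ is uniform on $[d]$. The two signs give values of $P_{uv}$ that differ by $2\rho\varepsilon$, and $\rho^2\varepsilon^2=\rho t/n$. By Pinsker's inequality, it suffices to show that the KL divergence between the two signs, averaged over $i$, is at most $1/8$.

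The edges not at $u$ have the same law under both signs, and given them, the edges at $u$ are independent. By (1), the core edges at $u$ contribute $O(n\rho\varepsilon^2)=O(t)$.

Now take a fringe node, and let $y$ record its edges to the other core nodes. Given $y$, it links to $u$ with probability $\rho(\frac12\pm\mu_i(y))$. Here $\mu_i(y)$ is the posterior mean of the function $(j,\sigma')\mapsto\sigma'M_{ij}$, extended by zero to neutral labels. These $d$ functions are centered and orthogonal in $L^2(\pi)$, with norms at most $\varepsilon$. Let $Q_a$ be the law of $y$ given label $a$. Bessel's inequality, Bayes' rule and convexity give
$$\mathbb E\sum_i\mu_i(y)^2\le\varepsilon^2\,\mathbb E\,\chi^2\big(\pi(\cdot\mid y)\,\|\,\pi\big)=\varepsilon^2\,\mathbb E_a\,\chi^2(Q_a\|\mathbb E_bQ_b)\le\varepsilon^2\max_{a,b}\chi^2(Q_a\|Q_b).$$
By (1), the maximum is at most $(1+64\rho\varepsilon^2)^n-1\lesssim t$. So on average over $i$, the whole fringe contributes $O(m\rho\varepsilon^2t/d)=O(mt^2/(kn))$. Both contributions are small when $c$ is small. ∎

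The remaining bounds hide $M$ instead of the labels.

**Lemma 3.** *Let $\mathcal M$ consist of at least two matrices $M$ as above, with pairwise squared distances $\asymp k^2t/(\rho n)$. Suppose that for every regular core labeling, the laws of one fringe node's edges have pairwise KL divergence at most $\kappa$. If $nt+m\kappa\le c\log|\mathcal M|$, then $R^*\gtrsim\rho t/n$.*

*Proof.* Choose $M$ uniformly and reveal the core labels. When they are regular, the core probability matrices have pairwise squared distances $\asymp\rho nt$ off the diagonal. By (1), the laws of the data have pairwise divergence $O(nt)+m\kappa$. Fano's inequality, or Pinsker's when $|\mathcal M|=2$, shows that every guess of $M$ fails with probability at least $1/4$ [19]. Apply this to the guess nearest to $\hat P$. ∎

**Lemma 4 (Final saturation).** $R^*\gtrsim(\rho/n)(k/n+k^2/N)$.

*Proof.* Let $d=\lfloor k/2\rfloor$. By the Varshamov–Gilbert bound, $\{\pm1\}^p$ contains at least $\max\{2,e^{p/8}\}$ words at pairwise Hamming distance at least $p/4$.

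First let $M$ be diagonal, with entries $\pm\varepsilon$ taken from such a code and $\varepsilon^2=ck^2/(\rho n^2)$. Given the core labels, flipping $M_{jj}$ only exchanges the behavior of the fringe labels $(j,1)$ and $(j,-1)$. So $\kappa=0$, and Lemma 3 applies with $t=ck/n$.

Next take the whole upper triangle of $M$ from such a code, with $\varepsilon^2=ck^2/(\rho nN)$ and $t=ck^2/N$. Revealing the fringe label gives $\kappa\lesssim t$. Since $\log|\mathcal M|\gtrsim k^2$, Lemma 3 applies again. ∎

The next construction hides an entire rotation from the first three moments of the fringe.

**Lemma 5 (Hidden rotations).** $R^*\gtrsim\dfrac{\rho}{n\log k}\min\{1,\ k^2/n,\ (k^3/N)^{1/4}\}$.

*Proof.* By Lemma 4 we may assume that $k$ is large. Let $t$ be $c/\log k$ times the minimum, and let $\varepsilon^2=t/(\rho n)\le c/\log k$. Put $r=\lfloor k/8\rfloor$ and $d=2r$, so that at least half of the blocks are neutral. For $O\in SO(r)$ let
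$$M=\varepsilon\sqrt r\begin{pmatrix}0&O\\O^T&0\end{pmatrix},\qquad\text{so that}\qquad M^2=\varepsilon^2rI .$$

Under Haar measure on $SO(r)$, a 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-crx^2}$ [16, Theorem 5.17]. So at least half of the measure lies on matrices whose entries are all $O(\sqrt{(\log r)/r})$, and these give admissible $M$. Applied to the trace, the same bound shows that a ball of radius $\sqrt r$ has measure at most $e^{-cr^2}$. A maximal packing therefore gives $\mathcal M$ with $\log|\mathcal M|\gtrsim k^2$ and squared distances $\asymp\varepsilon^2k^2$.

Fix a regular core labeling. Let $Q_0$ be the product Bernoulli$(\rho/2)$ law on a fringe node's $n$ edges. Let $\varsigma^2\ge\rho/4$ be the variance of one coordinate, and let $\xi_u$ be the standardized coordinates. Put $\vartheta_a(u)=\rho(B_{z_ua}-\frac12)/\varsigma$. The fringe law has $Q_0$-density
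$$L_M=\mathbb E_a\prod_u\big(1+\vartheta_a(u)\xi_u\big)=\sum_{S\subseteq[n]}c_S\prod_{u\in S}\xi_u,\qquad c_S=\mathbb E_a\prod_{u\in S}\vartheta_a(u).$$
The neutral blocks give $L_M\ge1/2$. Sign symmetry gives $c_S=0$ for odd $|S|$. For $|S|=2$, the coefficient depends on $M$ only through $M^2$. Thus all coefficients with $|S|\le3$ are constant over $\mathcal M$.

We have $|\vartheta_a|^2\lesssim t$. The matrix $\mathbb E_a\vartheta_a\vartheta_a^T$ has $O(n^2/k)$ nonzero entries, each $O(t/n)$. Hence $\mathbb E_{a,b}\langle\vartheta_a,\vartheta_b\rangle^2\lesssim t^2/k$, and for $j\ge4$,
$$\sum_{|S|=j}c_S^2\le\frac{\mathbb E_{a,b}\langle\vartheta_a,\vartheta_b\rangle^j}{j!}\le\frac{(Ct)^j}{k\,j!}.$$
The $\chi^2$ divergence between two fringe laws is thus at most $2\,\mathbb E_{Q_0}(L_M-L_{M'})^2\lesssim t^4/k$. Finally, $nt+mt^4/k$ is at most a small multiple of $k^2$, so Lemma 3 applies. ∎

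This construction also limits what can be learned from pair statistics, such as those behind the common neighbors and Jaccard scores.

**Corollary 6 (Pairs and triples do not suffice).** *Suppose that, in place of the fringe, a predictor receives for each set of at most three core nodes the exact probability that a fringe node links to all of them. Its worst-case risk is $\gtrsim\rho\min\{1/n,\,k^2/n^2\}/\log k$.*

*Proof.* Use the construction of Lemma 5 with $m=0$. The given probabilities are determined by the $c_S$ with $|S|\le3$, so they say nothing about $M$. ∎

## 4 Upper bound analysis

Our predictor uses the fringe to prepare a list of candidate matrices, and then lets the core links choose among them.

We may assume that $n$ is large. We also fix a regular core labeling $z$, since the others add at most $\rho n^{-5}$ to the risk. An *instance* is a triple $(z,\pi,B)$ with $z$ regular. For every $F:[k]\to[0,\infty)$, an instance satisfies
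$$\sum_{v\text{ in the core}}F(z_v)\le2n\,\mathbb E_aF(a),\qquad \mathbb E_aF(a)^2\le2k\,(\mathbb E_aF(a))^2.\tag{2}$$

Define $x_a\in\mathbb R^n$ by $x_a(u)=\sqrt\rho\,B_{z_ua}$. Our target is the symmetric $n\times n$ matrix $X$ with columns $x_{z_v}$, which equals $P/\sqrt\rho$. Dividing a fringe node's adjacency vector by $\sqrt\rho$ gives $y=x_a+\xi$, where $a\sim\pi$. Given $a$, the coordinates of $\xi$ are independent and centered, with variance at most 1.

### 4.1 Lists of candidates

Call a list $\mathcal L$ of matrices *$t$-good* if $\log|\mathcal L|\le nt$ and some $X'\in\mathcal L$ has $\|X'-X\|^2\le nt$. In our constructions the size bound always holds, and only the accuracy is random. The following standard lemma turns a list into a predictor.

**Lemma 7 (Selection).** *Let $A$ be a vector of independent Bernoulli variables with mean $p$. Consider finitely many candidates $q$ with costs $\omega(q)$ satisfying $\sum_qe^{-\omega(q)}\le1$. Assume that $p$ and all candidates have entries in $[0,\rho]$. The minimizer $\hat q$ of $|A-q|^2+6\rho\,\omega(q)$ satisfies*
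$$\mathbb E|\hat q-p|^2\le\min_q\big\{2|q-p|^2+12\rho(\omega(q)+1)\big\}.$$

*Proof.* Let $G=\max_q\{2\langle A-p,q-p\rangle-\frac12|q-p|^2-6\rho\,\omega(q)\}$. Bernstein's inequality and a union bound give $\Pr[G>6\rho x]\le e^{-x}$, so $\mathbb EG\le6\rho$. For each $q$, minimality gives
$$\tfrac12|\hat q-p|^2\le G+|q-p|^2-2\langle A-p,q-p\rangle+6\rho\,\omega(q).$$
Take expectations. ∎

Multiply the members of a list by $\sqrt\rho$, clip them to $[0,\rho]$, and apply Lemma 7 to the core edges. This shows that a $t$-good list built from the fringe, with $t\ge1/n$, gives risk $O(\rho t/n)$.

Each step below that reads the fringe uses a fresh batch of $m_0$ fringe nodes.

**Lemma 8 (Baseline).** *We can construct a list that is $\tilde O(1+k^2/(n+m_0))$-good with probability at least $1/2$.*

*Proof.* If $m_0<n$, list all $k$-block matrices with entries in $\sqrt\rho\,\{0,\frac1n,\dots,1\}$.

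Otherwise, apply Lemma 7 to the $n\times m_0$ batch, given its labels. The candidates are the matrices with $k$ row blocks, $k$ column blocks and entries in $\rho\{0,\frac1n,\dots,1\}$. After division by $\sqrt\rho$, the fit has expected squared error $O(\ell(m_0+k^2))$ and at most $k$ distinct columns. With probability at least $1-n^{-5}$, each label $a$ occurs at least $m_0\pi_a/2$ times in the batch. So with probability at least $1/2$, the squared distance from $x_a$ to the nearest fitted column has $\mathbb E_a$-average $O(\ell(1+k^2/m_0))$. List the at most $k^n$ square matrices made from these columns, and use (2). ∎

To do better, we fit an instance to selected statistics of the fringe. Write $\|f\|_Q^2=\mathbb E_Qf^2$.

**Lemma 9 (Fitting).** *Let $\mathcal Q$ be a family of laws and $\mathcal F$ a finite family of functions, and suppose that $h=C\sqrt{\log(2|\mathcal F|)/m_0}\le1$. From $m_0$ samples of $Q\in\mathcal Q$ we can choose $Q'\in\mathcal Q$ so that, with probability at least $0.99$,*
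$$|\mathbb E_Qf-\mathbb E_{Q'}f|\le h\,(\|f\|_Q+\|f\|_{Q'})\quad\text{for all }f\in\mathcal F.$$

*Proof.* Form $\lceil8\log(100|\mathcal F|)\rceil$ equal groups of samples, and let $\hat f$ be the median of the group means of $f$. By Chebyshev's and Hoeffding's inequalities, $|\hat f-\mathbb E_Qf|\le h\|f\|_Q$ for all $f$, with probability at least $0.99$. Choose any $Q'$ that satisfies the same inequalities. ∎

### 4.2 Common neighbors of pairs

Put
$$t_1=\sqrt{kn\ell/m_0},\qquad t_2=(k^3\ell/m_0)^{1/4},\qquad t=t_1+t_2+k/n .$$
For a labeling $z'$, let $\Pi_{z'}$ be the orthogonal projection onto vectors that are constant on its blocks. We compare labelings by the number of fringe neighbors shared within blocks.

**Lemma 10 (First descent).** *If $t_1\le c$, we can find a labeling $\hat z$, with all blocks of size at least $n/(4k)$, such that with probability at least $0.99$ the projection $\Pi=\Pi_{\hat z}$ satisfies*
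$$\mathbb E_a|(I-\Pi)x_a|^2\lesssim t_1,\qquad\|X-\Pi X\Pi\|^2\le2\|(I-\Pi)X\|^2\lesssim nt_1.\tag{3}$$
*In this event we obtain an $\tilde O(t_1+k^2/n)$-good list.*

*Proof.* Let $M_{z'}$ have entry $1/(n'_b-1)$ at each pair of distinct nodes in a common block of size $n'_b$, and zeros elsewhere. On that block, $I-M_{z'}=\frac{n'_b}{n'_b-1}(I-\Pi_{z'})$. Also $\|M_{z'}\|^2\le2k$.

Apply Lemma 9 to the fringe laws of all instances, with the functions $y^T(M_{z''}-M_{z'})y$ for all pairs of their labelings. There are at most $k^{2n}$ functions, so $h\sqrt k\lesssim t_1$. Let $\hat z$ be the labeling of the fitted instance, and let $f=y^T(M_z-M_{\hat z})y$.

Put $s_a=x_a^T(I-M_{\hat z})x_a\ge|(I-\Pi)x_a|^2$ and $s=\mathbb E_as_a$. Since $M_zx_a=x_a$,
$$f=s_a+2\xi^T(I-M_{\hat z})x_a+\xi^T(M_z-M_{\hat z})\xi .$$
The last matrix has zero diagonal, so the last two terms are centered and uncorrelated given $a$. Hence $\mathbb E[f\mid a]=s_a$ and $\mathbb E[f^2\mid a]\le s_a^2+8s_a+16k$. By (2), $\|f\|_Q\lesssim\sqrt k(1+s)$.

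Symmetrically, $\mathbb E_{Q'}f=-s'$ for some $s'\ge0$, and $\|f\|_{Q'}\lesssim\sqrt k(1+s')$. Lemma 9 gives $s+s'\lesssim t_1(1+s+s')$, so $s\lesssim t_1$. The rest of (3) follows from (2) and the symmetry of $X$. For the list, take all $\hat z$-block matrices with entries in $\sqrt\rho\,\{0,\frac1n,\dots,1\}$. ∎

### 4.3 Common neighbors of quadruples

From here through Lemma 14, assume $t_1,t_2\le c$ and condition on (3). Let the columns of $U\in\mathbb R^{n\times k}$ be the normalized block indicators of $\hat z$, so that $\Pi=UU^T$. It remains to locate the $k\times k$ matrix $\bar X=U^TXU$. Put $w_a=U^Tx_a$.

**Five views of a fringe node.** In block $b$ of $\hat z$, of size $\hat n_b$, choose five disjoint random subsets of size $\lfloor\hat n_b/5\rfloor\ge\hat n_b/6$. For $1\le i\le5$, the *view* $y^i\in\mathbb R^k$ has as its $b$th coordinate $\sqrt{\hat n_b}$ times the average of $y$ on the $i$th subset. Given the subsets and $a$, all $5k$ coordinates are independent, with variance at most 6. Let $w_a^i$ be the conditional mean of $y^i$, and set $w_a^0=w_a$.

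Let $\omega_a$ be $w_a^5$ rounded down to multiples of $1/n$, and let $\eta_a=\max_{0\le i\le5}|w_a^i-\omega_a|^2$. By the variance bound for sampling without replacement, $|w_a^i-w_a|^2$ has expectation at most $24(k/n)|(I-\Pi)x_a|^2$ over the subsets. So with probability at least $0.99$,
$$\mathbb E_a\sum_i|w^i_a-w_a|^2\lesssim kt_1/n .$$
Rounding adds $O(k/n^2)$ to $\eta_a$. Since $kt_1/n\le t^2$ and $k(kt_1/n)^2\le t_2^4$, (2) gives
$$\mathbb E_a(\eta_a+\eta_a^2)\le Ct^2.\tag{4}$$
We condition on (4) as well.

Two views determine the square of $\bar X$, after a rescaling for the difference between core and fringe proportions. Let $\mathcal D$ be the set of diagonal $k\times k$ matrices whose diagonal entries are multiples of $n^{-2}$ in $[\frac12,2]$. Then $\log|\mathcal D|\lesssim k\ell$.

**Lemma 11 (Learning the square).** *We can construct symmetric matrices $H_D\succeq I$, for $D\in\mathcal D$, such that with probability at least $0.99$, some $D\in\mathcal D$ satisfies*
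$$\|H_D-(Z^2)^{1/2}\|^2\lesssim nt,\qquad\text{where }Z=D\bar XD.$$

*Proof.* We use two inequalities. For positive semidefinite $\Sigma,\Sigma'$, Powers and Størmer [17] proved
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|_* .$$
For matrices $G,G'$ of equal size, Araki and Yamagami [2] proved
$$\|(GG^T)^{1/2}-(G'G'^T)^{1/2}\|^2\le2\|G-G'\|^2 .$$
Write $\Sigma\approx\Sigma'$ if $\|(D\Sigma D)^{1/2}-(D\Sigma'D)^{1/2}\|^2\lesssim t$ for all $D\in\mathcal D$. Then $\Sigma\approx\Sigma'$ whenever $\|\Sigma-\Sigma'\|_*\lesssim t$, and $GG^T\approx G'G'^T$ whenever $\|G-G'\|^2\lesssim t$.

Let $Y_1,Y_2\in\mathbb R^{k\times m_0}$ hold the first two views of the batch, and let $\Xi_1,\Xi_2$ be their noise parts. Let $W$ hold the corresponding vectors $w_a$. Let $\Pi_F$ project $\mathbb R^{m_0}$ onto vectors constant on the true blocks of the batch; its rank is at most $k$. Put $E_i=Y_i\Pi_F-W$ and $\Gamma=\Xi_1(I-\Pi_F)\Xi_2^T$. Independence and (4) give
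$$\mathbb E\|E_i\|^2\lesssim m_0t^2+k^2,\qquad\mathbb E\|\Gamma\|^2\lesssim k^2m_0 .$$
We have $Y_1Y_2^T=(W+E_1)(W+E_2)^T+\Gamma$. With $E_\pm=(E_1\pm E_2)/2$, its symmetric part is
$$(W+E_+)(W+E_+)^T-E_-E_-^T+\tfrac12(\Gamma+\Gamma^T).$$
Let $m_0\hat\Sigma$ be a positive semidefinite matrix nearest to this symmetric part in nuclear norm. Since $\|\Gamma\|_*\le\sqrt k\|\Gamma\|$ and $\sqrt{k^3/m_0}\le t^2$, Markov's inequality gives
$$\hat\Sigma\approx(W+E_+)(W+E_+)^T/m_0\approx WW^T/m_0$$
with probability at least $0.995$.

If $\tilde\pi$ gives the label frequencies in the batch, then $\mathbb E\sum_a(\sqrt{\tilde\pi_a}-\sqrt{\pi_a})^2|w_a|^2\le kn/m_0\le t$. So $WW^T/m_0\approx\mathbb E_aw_aw_a^T$ with probability at least $0.995$.

Let $\Lambda$ be the $n\times n$ diagonal matrix with entries $n\pi_{z_v}/n_{z_v}\in[\frac12,2]$. By (3),
$$\|U^TX-\bar XU^T\|^2\lesssim nt.\tag{5}$$
Therefore
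$$\mathbb E_aw_aw_a^T=\tfrac1nU^TX\Lambda XU\approx\tfrac1n\bar X(U^T\Lambda U)\bar X\approx\tfrac1n\bar XD^2\bar X,$$
where $D\in\mathcal D$ is nearest to the diagonal matrix $(U^T\Lambda U)^{1/2}$. For every member of $\mathcal D$, set $H_D=(nD\hat\Sigma D)^{1/2}+I$. The claim follows because $\|I\|^2=k\le nt$. ∎

Four views constrain the individual columns of $\bar X$. Define
$$\phi(x)=xx^T/|x|,\qquad\phi(0)=0.$$
This map is positively homogeneous. It is also $\sqrt2$-Lipschitz, since for vectors at angle $\theta$,
$$\|\phi(x)-\phi(x')\|^2=(|x|-|x'|)^2+2|x||x'|(1-\cos^2\theta)\le2|x-x'|^2 .$$

**Lemma 12 (Learning a subspace).** *Fix a set $\mathcal T$ of $e^{O(k\ell)}$ matrices $T\in\mathbb R^{k\times k}$ with $\|T\|_{\rm op}\le2$. We can construct subspaces $V_T\subseteq\mathbb R^{k\times k}$ of dimension at most $k$ such that, with probability at least $0.99$,*
$$\sum_{b=1}^k\operatorname{dist}^2\big(\phi(T\bar Xe_b),V_T\big)\lesssim\sqrt\ell\,nt\quad\text{for all }T\in\mathcal T.$$

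*Proof.* Keep $\hat z$ and the subsets fixed, and consider all instances that satisfy (4).

*The statistic.* Take $T\in\mathcal T$ and two such instances, with rounded vectors $(\omega_a)$ and $(\omega'_a)$. Put $\tau_a=T\omega_a$ and $V=\operatorname{span}\{\tau_a\tau_a^T\}$, and define $V'$ likewise. Let $K$ project onto the orthogonal complement of $V'$ in $V+V'$. Its rank is at most $k$. Let $\hat\omega$ be the point nearest to $y^5$ among the $2k$ rounded vectors. Define
$$f=g\,\langle\alpha,\beta\rangle,\qquad g=\frac1{\ell+|T\hat\omega|^2},\qquad\alpha=K\big(Ty^1(Ty^2)^T\big),\qquad\beta=K\big(Ty^3(Ty^4)^T\big).$$
The weight $g$ keeps blocks with large $|\tau_a|$ from dominating the variance.

The function $f$ depends only on $T$ and the rounded vectors, so there are $e^{O(k^2\ell)}$ such functions. Lemma 9 therefore applies with $h\sqrt k\lesssim t_2^2$. From now on the unprimed instance is the true one and the primed instance is the fitted one. We set $V_T=V'$.

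*The weight.* Condition on the label $a$, and put $\gamma_a=1/(\ell+|\tau_a|^2)\ge1/(5n)$. If $\hat\omega=\nu$ with $|\nu-\omega_a|\ge4$, then
$$\langle y^5-w^5_a,\nu-\omega_a\rangle\ge|\nu-\omega_a|^2/4 .$$
The left side is a sum of independent centered terms, one per sampled core node, with total variance at most $6|\nu-\omega_a|^2$. Each term is at most 6 in absolute value, because $|\xi_u|\le\rho^{-1/2}$ and $|(\nu-\omega_a)_b|\le\sqrt{\rho\hat n_b}$. By Bernstein's inequality, the event has probability at most $e^{-c|\nu-\omega_a|^2}$. So $|\hat\omega-\omega_a|^2\lesssim\ell$ except with probability $n^{-4}$. Since $g\le1$,
$$\mathbb E[g\mid a]\asymp\gamma_a,\qquad\mathbb E[g^2\mid a]\lesssim\gamma_a^2 .$$

*The moments.* Given $a$, the variables $g,\alpha,\beta$ are independent. Put
$$u_a=K(\tau_a\tau_a^T),\qquad s_a=\gamma_a\|u_a\|^2,\qquad\kappa_a=\eta_a+\eta_a^2 .$$
The conditional means $\bar\alpha,\bar\beta$ are within squared distance $O(\eta_a|\tau_a|^2+\eta_a^2)=O(\kappa_a/\gamma_a)$ of $u_a$. Hence
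$$cs_a-C\kappa_a\le\mathbb E[f\mid a]\le C(s_a+\kappa_a).$$

Expand each view into mean and noise. For a matrix $J$, the three random terms of $(Ty^1)^TJ(Ty^2)$ have total variance $O((1+|\tau_a|^2+\eta_a)\|J\|^2)$, and the same holds for views 3 and 4. So the covariances of $\alpha$ and $\beta$ are at most $v_aK$, where $\gamma_av_a\lesssim1+\eta_a$. It follows that
$$\mathbb E[\langle\alpha,\beta\rangle^2\mid a]\le\langle\bar\alpha,\bar\beta\rangle^2+v_a(\|\bar\alpha\|^2+\|\bar\beta\|^2)+kv_a^2,$$
and so $\mathbb E[f^2\mid a]\lesssim(s_a+\kappa_a)^2+k(1+\eta_a)^2$. With $s=\mathbb E_as_a$, (2) and (4) give
$$\mathbb E_Qf\ge cs-Ct^2,\qquad\|f\|_Q\lesssim\sqrt k(1+s).$$

The same calculation applies to the fitted instance. There every $u_a$ vanishes, because $K$ annihilates $V'$. So $|\mathbb E_{Q'}f|\lesssim t^2$ and $\|f\|_{Q'}\lesssim\sqrt k$. Lemma 9 gives $s\lesssim t^2+t_2^2(1+s)$, and therefore $s\lesssim t^2$.

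*The conclusion.* Note that $\|u_a\|=\operatorname{dist}(\tau_a\tau_a^T,V')\le|\tau_a|^2$. If $|\tau_a|^2\ge\ell$, then $\operatorname{dist}^2(\phi(\tau_a),V')\le2s_a$. Otherwise it is at most $\|u_a\|\le\sqrt{2\ell s_a}$. Average over $a$, and replace $\omega_a$ by $w_a$ using (4) and the Lipschitz bound:
$$\mathbb E_a\operatorname{dist}^2(\phi(Tw_a),V')\lesssim\sqrt\ell\,t .$$
The columns of $TU^TX$ are the vectors $Tw_{z_v}$. By (2), the sum of $\operatorname{dist}^2(\phi(\cdot),V')$ over these columns is $O(\sqrt\ell\,nt)$. By (5), the same holds for the columns of $T\bar XU^T$. These consist of $\hat n_b$ copies of $T\bar Xe_b/\sqrt{\hat n_b}$ for each $b$, so homogeneity finishes the proof. ∎

### 4.4 Rigidity of square roots

We now show that the last two lemmas leave only $\tilde O(k)$ bits undetermined. We treat each scale of the spectrum separately. For integers $0\le j\le2\log_2n$, define the 1-Lipschitz function
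$$\psi_j(x)=\max\{0,\ \min\{x-2^{j-1},\,2^{j+2}-x\}\}.$$
For a symmetric $k\times k$ matrix $H$ with spectrum in $[1,n^2]$, put $F_j(H)=H^{-1}\psi_j(H)$. Then $\|F_j(H)\|_{\rm op}\le1$.

**Lemma 13 (Rigidity).** *Fix such an $H$, subspaces $V_j\subseteq\mathbb R^{k\times k}$ of dimension at most $k$, and $\delta\ge\sqrt k$. Let $\mathcal Z$ be the set of symmetric $k\times k$ matrices $Z$ with*
$$\|(Z^2)^{1/2}-H\|\le\delta,\qquad\sum_b\operatorname{dist}^2\big(\phi(F_j(H)Ze_b),V_j\big)\le\delta^2\ \text{ for all }j.$$
*Then $\mathcal Z$ has an $O(\sqrt\ell\,\delta)$-net of size $\exp(O(k\ell^7))$.*

*Proof.* Put $\Psi_j=\psi_j(H)$ and $\Phi_{jb}=\phi(\Psi_je_b)$. Then $\sum_b\Phi_{jb}^2=\Psi_j^2$.

*Step 1: Reduction to orthogonal matrices.* Write $Z\in\mathcal Z$ as $Z=S(Z^2)^{1/2}=(Z^2)^{1/2}S$ with $S$ orthogonal. Both $SH$ and $HS$ are within $\delta$ of $Z$. Comparing entries in an eigenbasis of $H$ gives
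$$\|\Psi_jS-S\Psi_j\|\le\|HS-SH\|\le2\delta .$$
Hence $\|F_j(H)Z-S\Psi_j\|\le3\delta$. Since $\phi(Sx)=S\phi(x)S^T$,
$$\sum_{j,b}\operatorname{dist}^2(S\Phi_{jb}S^T,V_j)\lesssim\ell\delta^2.\tag{6}$$

*Step 2: Few matrices nearly commute with random sums.* Let $L=\lceil C\ell^5\rceil$. For $1\le l\le L$, let $G_{jl}=\sum_b\epsilon_{jlb}\Phi_{jb}$, with independent uniform signs. For any $k\times k$ matrix $R$, define
$$q(R)=\sum_j\frac1L\sum_l\|RG_{jl}-G_{jl}R\|^2 .$$
We claim that with probability at least $3/4$,
$$q(R)\ge\tfrac18\|RH\|^2-2\sum_{j,b}\langle R,\Phi_{jb}\rangle^2\quad\text{for all }R.\tag{7}$$

Each $\Phi_{jb}$ is symmetric of rank at most one, so $\langle R\Phi_{jb},\Phi_{jb}R\rangle=\langle R,\Phi_{jb}\rangle^2$. Also $\sum_j\Psi_j^2\succeq H^2/4$, because $\psi_j(x)\ge x/2$ on $[2^j,2^{j+1}]$. Expanding,
$$\mathbb E\,q(R)+2\sum_{j,b}\langle R,\Phi_{jb}\rangle^2=\sum_j\big(\|R\Psi_j\|^2+\|\Psi_jR\|^2\big)\ge\tfrac14\big(\|RH\|^2+\|HR\|^2\big).\tag{8}$$

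For the fluctuations we use the following bound [18, Theorem 4.1]. For symmetric $p\times p$ matrices $M_i$ and independent uniform signs $\epsilon_i$,
$$\Pr\Big[\big\|\textstyle\sum_i\epsilon_iM_i\big\|_{\rm op}\ge x\Big]\le2p\,e^{-x^2/(2v)},\qquad v=\big\|\sum_iM_i^2\big\|_{\rm op}.$$
With $\lambda_j=2^{j+2}$, this gives $\mathbb E\|G_{jl}\|_{\rm op}^4\lesssim\ell^2\lambda_j^4$. The operator $\mathcal C_{jl}:R\mapsto RG_{jl}-G_{jl}R$ is self-adjoint, with norm at most $2\|G_{jl}\|_{\rm op}$. Symmetrization and the same bound in dimension $k^2$ give
$$\mathbb E\Big\|\frac1L\sum_l\mathcal C_{jl}^2-\mathbb E\,\mathcal C_{j1}^2\Big\|_{\rm op}\lesssim\frac{\sqrt\ell}L\,\mathbb E\Big(\sum_l\|G_{jl}\|_{\rm op}^4\Big)^{1/2}\lesssim\frac{\ell^{3/2}\lambda_j^2}{\sqrt L}.$$
There are $O(\ell)$ values of $j$. By Markov's inequality, with probability at least $3/4$ each of these deviations is at most $\lambda_j^2/1536$.

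Let $\Omega_j$ be the spectral projection of $H$ for the interval $(2^{j-1},2^{j+2})$. Since $G_{jl}=\Omega_jG_{jl}\Omega_j$, the operator $\mathcal C_{jl}$ annihilates $(I-\Omega_j)R(I-\Omega_j)$. The rest of $R$ has squared norm at most $\|R\Omega_j\|^2+\|\Omega_jR\|^2$. Each eigenvalue of $H$ lies in at most three of the intervals, so $\sum_j\lambda_j^2\Omega_j\preceq192H^2$. Therefore
$$|q(R)-\mathbb Eq(R)|\le\tfrac18\big(\|RH\|^2+\|HR\|^2\big).$$
Together with (8), this proves (7).

*Step 3: Counting.* Let $\mathcal P$ be a maximal $C\sqrt\ell\,\delta$-separated subset of the bounded set $\mathcal Z$. Call $Z\in\mathcal P$ *typical* if
$$\sum_j\frac1L\sum_l\operatorname{dist}^2(SG_{jl}S^T,V_j)\lesssim\ell\delta^2 .$$
The expectation of the left side is the sum in (6), so with a suitable constant each $Z$ is typical with probability at least $3/4$. We can thus fix signs for which (7) holds and at least half of $\mathcal P$ is typical.

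Sort the typical $Z$ into classes according to the projections of the matrices $SG_{jl}S^T$ onto $V_j$, each rounded to within distance 1. These are $O(\ell L)$ vectors of norm at most $n^3$, each in dimension at most $k$. So there are $\exp(O(k\ell^7))$ classes.

In each class fix one member, with orthogonal factor $S_0$. For any member put $R=S_0^TS$. Then
$$\|RG_{jl}-G_{jl}R\|=\|SG_{jl}S^T-S_0G_{jl}S_0^T\|,$$
so $q(R)\lesssim\ell\delta^2$. Split the class further according to the integer parts of the $O(k\ell)$ numbers $\langle R,\Phi_{jb}\rangle$. This multiplies the number of classes by $\exp(O(k\ell^2))$.

Two members $Z,Z'$ of one final class satisfy $q(R-R')\lesssim\ell\delta^2$ and $\sum_{j,b}\langle R-R',\Phi_{jb}\rangle^2\lesssim k\ell$. By (7),
$$\|(S-S')H\|^2=\|(R-R')H\|^2\lesssim\ell\delta^2,$$
and so $\|Z-Z'\|\lesssim\sqrt\ell\,\delta$. If the separation constant is large enough, each final class has only one member. This bounds $|\mathcal P|$, and $\mathcal P$ is a net by maximality. ∎

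The saving comes from the fact that $SG_{jl}S^T$ lies near a known $k$-dimensional space. It has $k^2$ entries but takes only $k$ numbers to describe.

### 4.5 The optimal predictor

**Lemma 14 (Second descent).** *If $t_1,t_2\le c$, three batches yield a list that is $\tilde O(t_1+t_2+k/n)$-good with probability at least $1/2$.*

*Proof.* Apply Lemma 10, choose the views, and apply Lemma 11. Discard each $D$ with $\|H_D\|_{\rm op}>n^2$. The $D$ promised by Lemma 11 survives, since $\|D\bar XD\|\le4n$. Apply Lemma 12 to the matrices $T=F_j(H_D)D$. All four steps succeed with probability at least $0.96$.

For the promised $D$ and $Z=D\bar XD$, we have $F_j(H_D)Ze_b=D_{bb}\,T\bar Xe_b$. So $Z$ belongs to the set $\mathcal Z$ of Lemma 13, with
$$H=H_D,\qquad V_j=V_{F_j(H_D)D},\qquad\delta^2=C\sqrt\ell\,nt\ge k .$$
For every remaining $D$, take the corresponding net, and list $UD^{-1}Z'D^{-1}U^T$ for each of its points $Z'$. The list has size $\exp(O(k\ell^7))$. One member is within squared distance $O(\ell\delta^2)$ of $\Pi X\Pi$, and hence of $X$ by (3). ∎

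*Proof of Theorem 1.* We have
$$\Delta(N)\le\frac kn+\frac{k^2}N+\min\Big\{1,\sqrt{\frac{kn}N}\Big\}+\min\Big\{1,\frac{k^2}n,\Big(\frac{k^3}N\Big)^{1/4}\Big\},$$
so Lemmas 2, 4 and 5 give the lower bound.

For the upper bound, predicting zero has risk at most $\rho^2$. For the other term, split the fringe into $24\lceil\ell\rceil$ batches of size $m_0=\lfloor m/(24\lceil\ell\rceil)\rfloor$. Then $n+m_0\gtrsim N/\ell$.

Lemmas 8, 10 and 14 correspond to the three entries of the minimum in $\Delta(N)$. If the hypothesis of Lemma 10 or 14 fails, its entry is $\gtrsim1/\ell$, and Lemma 8 matches that entry up to logarithms. So the best applicable construction is $\tilde O(\Delta(N))$-good with probability at least $1/2$.

Run it $8\lceil\ell\rceil$ times on disjoint batches and pool the lists. The pooled list is $\tilde O(\Delta(N))$-good except with probability $n^{-5}$. Lemma 7 now gives risk $\tilde O(\rho\Delta(N)/n)$. ∎

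Since the core links make the final choice, we need not decide in advance where to cut off the fringe.

**Corollary 15 (Unknown cutoff).** *Suppose the fringe is ordered, its first $m'$ nodes follow the model, and the others are arbitrary. Assume that, given the core labels, the fringe data are independent of the links within the core. Under the conditions of Theorem 1, a predictor that does not know $m'$ attains risk $\tilde O(\min\{\rho^2,\rho\Delta(n+m')/n\})$.*

*Proof.* Build the pooled list for each prefix of length $0,1,2,4,\dots$ up to $\min\{m,n^4\}$. Longer prefixes are unnecessary, since $\Delta(n^4)\asymp k/n$. Add the zero matrix as a list of its own. Give each member of a list $\mathcal L$ the cost $\log|\mathcal L|+\log(C\ell)$, and apply Lemma 7. Compare with the zero matrix and with the longest listed prefix of length at most $m'$. ∎

Taking $m'=0$ shows that a wholly misleading fringe costs only logarithmic factors over the optimal core-only rate.

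## 5 Discussion

The core-fringe prediction problem is due to Benson and Kleinberg [3]. Their block model lets the fringe have its own connection probabilities, and one choice of these makes it pure noise. Some tie between core and fringe is therefore needed for any worst-case gain. We assume that the two come from the same population.

Without a fringe, the minimax rate was found by Gao, Lu and Zhou [11], and for sparse graphs by Klopp, Tsybakov and Verzelen [13] and by Gao, Lu, Ma and Zhou [10]. Theorem 1 agrees with it at $m=0$, up to logarithms, and Lemma 8 is essentially the biclustering bound of [10]. The first descent also has precedents. The scale $\sqrt{nN}$ is known from bipartite block models [9] and unbalanced subspace estimation [4], and its dependence on $k$ parallels the Gaussian clustering thresholds of Even, Giraud and Verzelen [7, 8]. Jalan et al. [12] obtain the rate $k^2/n^2$ when an auxiliary network shares only the labels. Work on egocentric sampling [5, 21] uses our observation pattern, but aims at the unseen links between fringe nodes. To our knowledge, the full curve, the second descent and the rigidity lemma are new.

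Several of our tools are borrowed. Lemma 9 is the median-of-means method [14], and moment matching is a standard source of lower bounds for mixtures [20]. Conditionally independent views come from the method of moments [1]. Recovering the span of the matrices $xx^T$ from fourth moments is an idea from blind source separation [6]. Those identification methods need nondegenerate components, whereas Lemma 13 counts the remaining possibilities and needs no such condition.

The result has limits. It concerns worst-case squared error in balanced block models, rather than the pairwise ranking accuracy measured in [3]. We have not optimized the logarithmic factors. Our predictor uses exhaustive search, and already for $m=0$ there is evidence that efficient algorithms cannot attain the minimax rate when $k$ grows [15]. The corresponding curve for polynomial-time predictors remains open.
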